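\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, left=1in, right=1in, top=1.25in, bottom=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vb}[1]{\mathbf{#1}}
\newcommand{\NC}{\mathcal{N}_{\C}}
\newcommand{\law}{\xrightarrow{\mathcal{L}}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newlist{regimes}{enumerate}{1}
\setlist[regimes]{label={\textbullet\ Regime (\arabic*):}, leftmargin=*}

\title{An Elementary Derivation of the Law of the Diagonal Resolvent Entries of a Complex Ginibre Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\vb{M}$ be an $N\times N$ complex Ginibre matrix. Bousseyroux, Bouchaud and Potters showed that the reciprocal of a diagonal entry of $(z\vb{1}-\vb{M})^{-1}$ is an explicit mixture of complex Gaussians. Their proof quotes a formula for the average of a ratio of determinants, which Fyodorov obtained by supersymmetry.

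We give a self-contained proof of their theorem in about one page, for every $N\geq2$ and every $z\in\C$. The mixing variable is the squared norm of the solution of a Gaussian linear system. Its density follows from a linear change of variables and the second moment of a determinant. The same computation shows that the variance of the mixture is distributed as the positive root of a quadratic equation built from $N$ independent exponential variables. The large-$N$ limits inside, near and outside the unit circle then follow from the central limit theorem. Inside the disk, the Student limit holds exactly when $1-|z|^2\gg N^{-1/2}$, which corrects the range originally stated.
\end{abstract}

\section{Introduction}

The resolvent of an $N\times N$ random matrix $\vb{M}$ is
\begin{equation}
    \vb{G}_{\vb{M}}^N(z)=(z\vb{1}-\vb{M})^{-1}.
\end{equation}
When $z$ lies inside the limiting spectrum, its entries feel the nearest eigenvalues and may remain random as $N\to\infty$. For Hermitian matrices, fluctuations of this kind lead to Cauchy laws, see \cite{AW}. Here $\vb{M}$ is a complex Ginibre matrix, so that its entries are independent centered complex Gaussians of variance $1/N$. For this ensemble, Bousseyroux, Bouchaud and Potters \cite{BBP} found the exact law of $[\vb{G}_{\vb{M}}^N(z)]_{11}$ at finite $N$, and deduced that it approaches a complex Student law when $|z|<1$.

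Their proof starts from the Schur complement formula and reduces the characteristic function of $1/[\vb{G}_{\vb{M}}^N(z)]_{11}$ to the average
\begin{equation}\label{ratio}
    \E\left[\frac{\det(\vb{A}\vb{A}^*)}{\det(\lambda\vb{1}+\vb{A}\vb{A}^*)}\right],\qquad \lambda\geq0,
\end{equation}
where $\vb{A}$ is a shifted Ginibre matrix. The main difficulty lies in this average, whose value they take from Fyodorov \cite[Eq.~(2.29)]{F18}. It was computed there by supersymmetry, and had been treated earlier with another variant of that method by Grela and Guhr \cite{GG}. Fyodorov, Grela and Strahov \cite{FGS} obtained it by a different route, through a chiral ensemble with an external source. The limit laws of \cite{BBP} then require asymptotics of the incomplete Gamma function and Laplace's method.

We show that \eqref{ratio} can be bypassed. It is the Laplace transform of $\|\vb{u}\|^2$, where $\vb{u}$ solves $\vb{A}\vb{u}=\vb{x}$ for an independent Gaussian vector $\vb{x}$, and the density of $\vb{u}$ can be written down directly. That density has no determinant in the denominator. The only matrix average left is the second moment of a determinant with independent entries, which amounts to counting permutations.

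The tools are all standard. The Schur complement step is that of \cite{BBP}. The change of variables is the Kac--Rice formula \cite{AzW} in the trivial case of an affine equation. Fyodorov \cite{F25} has recently applied Kac--Rice formulas, together with Grassmann integration, to eigenvalues and eigenvectors of non-Hermitian matrices. The second moment of the determinant is known as well: the argument is the classical one for $\E|\det|^2=n!$ \cite{Turan}, and identities of the same type appear in \cite{FK,FR}. In the language of \cite{F18}, these two steps do the work of the commuting and of the anticommuting integrals, respectively. Our contribution is to combine them into a short proof, and to extract from it a representation by exponential variables (Proposition \ref{rep}) which appears to be new. A different representation by independent variables, for eigenvector overlaps, is due to Bourgade and Dubach \cite{BD}.

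Section \ref{results} states the finite-$N$ theorem, the representation and the limit theorem. Section \ref{summary} compares the two proofs. The appendix contains the complete arguments, which use no result from random matrix theory.

\section{The law of the resolvent diagonal elements}\label{results}

Throughout, $G:=[\vb{G}_{\vb{M}}^N(z)]_{11}$. For a positive random variable $v$, we write $\NC(0,v)$ for the law of $\sqrt{v}\,Z$, where $Z$ is a standard complex Gaussian independent of $v$. We begin with the main result of \cite{BBP}.

\begin{theorem}[{\cite[Theorem 2.1]{BBP}}]\label{finite}
Let $\vb{M}$ be an $N\times N$ complex Ginibre matrix with $N\geq2$, let $z\in\C$, and set $a=N|z|^2$. Then $G$ is almost surely defined and nonzero, and
\begin{equation}\label{mixture}
    \frac1G-z\sim\NC\left(0,\frac{1+T}{N}\right),
\end{equation}
where $T$ has the density
\begin{equation}\label{density}
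    p(t)=\frac{e^{-\frac{at}{1+t}}}{(N-2)!}\,\frac{t^{N-2}}{(1+t)^N}
    \left(e^{a}\,\Gamma(N-1,a)\left(N-1-\frac{at}{1+t}\right)+a^{N-1}\right),\qquad t>0,
\end{equation}
and $\Gamma(s,a)=\int_a^\infty r^{s-1}e^{-r}dr$.
\end{theorem}

Our proof first produces $p$ as a one-dimensional integral. Evaluating the integral gives \eqref{density}, while rescaling its variable gives the following description of the same law.

\begin{proposition}\label{rep}
In the setting of Theorem \ref{finite}, let $E_1,\dots,E_N$ be independent exponential variables of mean $1$. The variance $(1+T)/N$ is distributed as the unique positive solution $v$ of
\begin{equation}\label{quadratic}
    E_1v-\frac{|z|^2}{Nv}=\frac{E_1+\dots+E_N}{N}-|z|^2 .
\end{equation}
\end{proposition}

The right-hand side is $1-|z|^2$ plus a fluctuation of order $N^{-1/2}$. The large-$N$ regimes correspond to the relative size of these two terms. This gives the second theorem of \cite{BBP}, with the corrections explained in the remarks below.

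\begin{theorem}[{\cite[Theorem 2.2]{BBP}, corrected}]\label{limits}
Let $\vb{M}$ be an $N\times N$ complex Ginibre matrix and let $N\to\infty$. The deterministic point $z$ may depend on $N$.
\begin{regimes}
\item If $|z|^2=1-g(N)$ with $\sqrt N g(N)\to+\infty$, then
\begin{equation}\label{regime1}
    \frac{G-\overline z}{\sqrt{g(N)}}\law\Omega,\qquad\text{where $\Omega$ has density }\ \frac1\pi\frac1{(1+|\omega|^2)^2}.
\end{equation}
For fixed $|z|<1$, the limit law of $G$ therefore has density
\begin{equation}\label{student}
    \frac1\pi\frac{1-|z|^2}{(1-|z|^2+|\omega-\overline z|^2)^2}.
\end{equation}
\item If $|z|^2=1+o(N^{-1/2})$, then $N^{1/4}(G-1/z)\law\NC(0,W_0)$, where $W_0$ has density
\begin{equation}
    \frac1{t^2}e^{-\frac1{2t^2}}\left(\frac1{2t}+\frac1{\sqrt{2\pi}}\right),\qquad t>0.
\end{equation}
\item If $\sqrt N(|z|^2-1)\to\alpha\in\R$, then $N^{1/4}(G-1/z)\law\NC(0,W_\alpha)$, where $W_\alpha$ has density
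\begin{equation}\label{edge}
    \frac1{t^2}e^{-\frac1{2t^2}+\frac\alpha t}\left(\frac{1-\alpha t}{t\sqrt{2\pi}}\int_\alpha^\infty e^{-r^2/2}dr+\frac{e^{-\alpha^2/2}}{\sqrt{2\pi}}\right),\quad t>0.
\end{equation}
\item If $|z|^2=1+f(N)$ with $\sqrt Nf(N)\to+\infty$, then
\begin{equation}\label{regime4}
    \sqrt{Nf(N)|z|^2}\left(G-\frac1z\right)\law\NC(0,1).
\end{equation}
For fixed $|z|>1$, this reads $\sqrt N(G-1/z)\law\NC\big(0,\frac{1}{|z|^2(|z|^2-1)}\big)$.
\end{regimes}
\end{theorem}

\paragraph{Remarks}
\begin{itemize}
\item In \cite{BBP}, the limit \eqref{regime1} is stated for $g(N)\gg1/N$. That range is too large: it contains $g(N)=N^{-3/4}$, which belongs to Regime (2). We check in Section \ref{sharp} that the condition $\sqrt Ng(N)\to\infty$ is necessary.
\item Regimes (2) and (3) are centered at $1$ in \cite{BBP}, which presupposes that $z$ is close to $1$. For $z>0$ the two statements agree, since $N^{1/4}(1/z-1)\to0$. In \eqref{student} we have also restored the square on $|\omega-\overline z|$.
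\item With $\vb{A}$ and $\vb{x}$ as in Section \ref{prooffinite}, we have $T=\vb{x}^*(\vb{A}\vb{A}^*)^{-1}\vb{x}$. Integrating over $\vb{x}$ shows that \eqref{ratio} equals $\E e^{-\lambda T}=\int_0^\infty e^{-\lambda t}p(t)dt$. The formula of \cite{F18} quoted in \cite{BBP} is thus a consequence of our proof.
\end{itemize}

\section{Summary}\label{summary}

Table \ref{table} lists what each proof uses after the common Schur complement step. Our argument relies on the entries being independent complex Gaussians, and it does not address the universality conjectures of \cite{BBP}.

\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|p{2.8cm}|p{5.6cm}|p{5.6cm}|}
\hline
 & \textbf{Proof in \cite{BBP}} & \textbf{Present proof}\\
\hline
\textbf{Finite $N$} & Characteristic functions, and the supersymmetric evaluation of \eqref{ratio} quoted from \cite{F18} & The substitution $\vb{x}=\vb{A}\vb{u}$, completing a square, and expanding a determinant\\
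\hline
\textbf{Large $N$} & Incomplete Gamma asymptotics, Stirling's formula and Laplace's method & The central limit theorem applied to \eqref{quadratic}\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{table}
\end{table}

\section{Appendix}

\subsection{Reminders}

The law $\NC(\mu,\sigma^2)$ has density $(\pi\sigma^2)^{-1}e^{-|\omega-\mu|^2/\sigma^2}$, and is called standard when $\mu=0$ and $\sigma=1$. A vector of independent standard complex Gaussians is invariant in law under unitary maps. For $t\geq0$ and $q=1/(1+t)$, completing the square gives
\begin{equation}\label{square}
    e^{-t|\omega|^2}\cdot\frac1\pi e^{-|\omega-\mu|^2}=q\,e^{-tq|\mu|^2}\cdot\frac1{\pi q}e^{-|\omega-q\mu|^2/q}.
\end{equation}

\subsection{Proof of Theorem \ref{finite}}\label{prooffinite}

\paragraph{Step 1: the Gaussian mixture.}
Let $n=N-1$ and write
\[
    \sqrt N\,\vb{M}=\begin{pmatrix}m&\vb{y}^{\top}\\ \vb{x}&\vb{X}\end{pmatrix},\qquad \vb{A}=\sqrt Nz\vb{1}-\vb{X},
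\]
where $\vb{X}$ is $n\times n$. The entries of $m,\vb{x},\vb{y},\vb{X}$ are independent standard complex Gaussians. The determinants of $\vb{A}$ and $z\vb{1}-\vb{M}$ are nonzero polynomials in these entries, so both matrices are almost surely invertible. With $\vb{u}=\vb{A}^{-1}\vb{x}$, the Schur complement formula reads
\[
    \frac1G=z-\frac{m+\vb{y}^\top\vb{u}}{\sqrt N}.
\]
Given $\vb{u}$, the variable $m+\vb{y}^\top\vb{u}$ has law $\NC(0,1+\|\vb{u}\|^2)$. This proves \eqref{mixture} with $T=\|\vb{u}\|^2$.

\paragraph{Step 2: a change of variables.}
Given $\vb{A}$, the vector $\vb{x}$ has density $\pi^{-n}e^{-\|\vb{x}\|^2}$, and the substitution $\vb{x}=\vb{A}\vb{u}$ has real Jacobian $|\det\vb{A}|^2$. Averaging over $\vb{A}$, the density of $\vb{u}$ at a point $u\in\C^n$ is
\[
    \pi^{-n}\,\E\left[|\det\vb{A}|^2e^{-\|\vb{A}u\|^2}\right].
\]
This depends only on $\|u\|$, because $\vb{U}^*\vb{A}\vb{U}$ has the law of $\vb{A}$ for every unitary $\vb{U}$. We may therefore evaluate it at $u=\sqrt t\,\vb{e}_1$. The ball $\{\|u\|^2\leq t\}$ has volume $\pi^nt^n/n!$, so $T$ has density
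\begin{equation}\label{radial}
    p(t)=\frac{t^{n-1}}{(n-1)!}\,\E\left[|\det\vb{A}|^2e^{-t\|\vb{A}\vb{e}_1\|^2}\right].
\end{equation}

\paragraph{Step 3: the average.}
Put $q=1/(1+t)$. The exponential weight in \eqref{radial} involves only the first column of $\vb{A}$. By \eqref{square}, it produces a factor $q^ne^{-atq}$ and multiplies the mean and the variance of each entry of that column by $q$. Taking $\sqrt q$ out of the column restores unit variances, so
\[
    \E\left[|\det\vb{A}|^2e^{-t\|\vb{A}\vb{e}_1\|^2}\right]=q^{n+1}e^{-atq}\,\E|\det(\vb{D}-\vb{X})|^2,
    \qquad \vb{D}=\sqrt Nz\,\diag(\sqrt q,1,\dots,1).
\]
Expanding the determinant (Lemma \ref{det}) yields
\begin{equation}\label{integral}
    p(t)=\frac{t^{n-1}q^{n+1}e^{-atq}}{(n-1)!}\int_0^\infty e^{-r}(r+aq)(r+a)^{n-1}dr.
\end{equation}
Finally, $r+aq=(r+a)-atq$, and one integration by parts gives $\Gamma(n+1,a)=n\Gamma(n,a)+a^ne^{-a}$. The integral in \eqref{integral} is thus
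\[
    e^a\,\Gamma(n+1,a)-atq\,e^a\,\Gamma(n,a)=e^a\,\Gamma(n,a)(n-atq)+a^n .
\]
Since $n=N-1$, this proves \eqref{density}. \qed

\subsection{Proof of Proposition \ref{rep}}

For $s>0$, the function $h_s(t)=st+at/(1+t)=t(s+aq)$ is an increasing bijection of $(0,\infty)$, with derivative $s+aq^2$. Substituting $r=(1+t)s$ in \eqref{integral} gives
\[
    p(t)=\int_0^\infty e^{-s}\left[\frac{h_s(t)^{n-1}e^{-h_s(t)}}{(n-1)!}\,h_s'(t)\right]ds .
\]
The sum $E_2+\dots+E_N$ has density $r^{n-1}e^{-r}/(n-1)!$, so the bracket is the density of $h_s^{-1}(E_2+\dots+E_N)$. Hence $T$ is distributed as the positive solution of
\[
    E_1T+\frac{aT}{1+T}=E_2+\dots+E_N .
\]
Setting $T=Nv-1$ and dividing by $N$ gives \eqref{quadratic}. Its left-hand side is strictly increasing in $v>0$, so the positive solution is unique. \qed

\subsection{Proof of Theorem \ref{limits}}

By Theorem \ref{finite} and Proposition \ref{rep}, we may assume that
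\begin{equation}\label{model}
    G=\frac1{z+\sqrt v\,Z},\qquad E_1v-\frac{|z|^2}{Nv}=1-|z|^2+\frac{\xi_N}{\sqrt N},
\end{equation}
where $\xi_N=N^{-1/2}\sum_{k=1}^N(E_k-1)$ and $Z$ is a standard complex Gaussian independent of the $E_k$. The term $k=1$ of $\xi_N$ is negligible. The central limit theorem therefore gives $(E_1,\xi_N)\law(E,\xi)$, where $E$ is exponential of mean $1$ and $\xi$ is an independent standard real Gaussian.

In each regime we rescale $v$ to a variable $w>0$ that solves an equation $bw-c/w=d$ with $b>0$ and $c\geq0$. Then
\begin{equation}\label{root}
    w=\frac{d+\sqrt{d^2+4bc}}{2b},\qquad\text{and also}\qquad w=\frac{2c}{\sqrt{d^2+4bc}-d}\quad\text{if }c>0,
\end{equation}
so the limit of $w$ follows from that of $(b,c,d)$ by continuity.

In Regimes (2)--(4) we will find that $v/|z|^2\to0$ in probability. In that case \eqref{model} gives
\begin{equation}\label{linear}
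    G-\frac1z=-\frac{\sqrt v\,Z}{z^2\,(1+\sqrt v\,Z/z)}=\frac{\sqrt v\,Z'}{|z|^2}\,\big(1+o_{\mathbb P}(1)\big),
\end{equation}
where $Z'=-Z|z|^2/z^2$ is again a standard complex Gaussian independent of $v$.

\subsubsection{Regime (1)}

Write $g=g(N)$ and $w=v/g$. Then \eqref{model} becomes
\[
    E_1w-\frac{|z|^2}{Ng^2}\,\frac1w=1+\frac{\xi_N}{\sqrt Ng}.
\]
Here $(b,c,d)\law(E,0,1)$, so $w\law1/E$ and $\Omega_N:=\sqrt w\,Z\law\Omega:=Z/\sqrt E$. The law of $\Omega$ is rotation invariant and $\mathbb P(|\Omega|^2>r)=\E e^{-rE}=1/(1+r)$, so it has the density in \eqref{regime1}. It is also the law of the ratio $Z_1/Z_2$ of two independent standard complex Gaussians, because $|Z_2|^2$ is exponential of mean $1$.

Since $|z|\leq1$, it suffices to prove \eqref{regime1} along subsequences on which $z$ has a limit $z_0$. With $g_0=1-|z_0|^2$, we have
\[
    \frac{G-\overline z}{\sqrt g}=\frac{\sqrt g-\overline z\,\Omega_N}{z+\sqrt g\,\Omega_N}
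    \ \law\ \frac{-\overline{z_0}\,Z_1+\sqrt{g_0}\,Z_2}{\sqrt{g_0}\,Z_1+z_0Z_2}.
\]
The vectors $(-\overline{z_0},\sqrt{g_0})$ and $(\sqrt{g_0},z_0)$ are orthonormal. The numerator and denominator on the right are therefore independent standard complex Gaussians, and the limit has the law of $\Omega$. For fixed $z$, \eqref{student} is the density of $\overline z+\sqrt g\,\Omega$.

\subsubsection{Regimes (2) and (3)}

Regime (2) is the case $\alpha=0$ of Regime (3). With $w=\sqrt N\,v$, \eqref{model} becomes
\[
    E_1w-\frac{|z|^2}w=\xi_N-\sqrt N(|z|^2-1).
\]
Thus $w\law W_\alpha$, defined as the positive solution of $EW_\alpha-1/W_\alpha=\xi-\alpha$. In particular $v/|z|^2\to0$ in probability, and \eqref{linear} gives $N^{1/4}(G-1/z)\law\NC(0,W_\alpha)$.

Now $W_\alpha\leq t$ if and only if $\xi\leq\alpha+Et-1/t$. Let $\varphi$ be the density of $\xi$. Conditioning on $E=s$ and then substituting $r=\alpha+st$, we find that $W_\alpha$ has density
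\[
    \int_0^\infty e^{-s}\left(s+\frac1{t^2}\right)\varphi\left(\alpha+st-\frac1t\right)ds
    =\frac1{t^2}e^{-\frac1{2t^2}+\frac\alpha t}\int_\alpha^\infty\left(\frac1t-\alpha+r\right)\varphi(r)\,dr .
\]
This is \eqref{edge}, because $\int_\alpha^\infty r\varphi(r)dr=\varphi(\alpha)$.

\subsubsection{Regime (4)}

Write $f=f(N)$ and $w=Nfv/|z|^2$. Then \eqref{model} becomes
\[
    \frac{(1+f)E_1}{Nf^2}\,w-\frac1w=-1+\frac{\xi_N}{\sqrt Nf}.
\]
Both $Nf^2$ and $Nf$ tend to infinity, so $(b,c,d)\to(0,1,-1)$ in probability. The second formula in \eqref{root} gives $w\to1$, and hence $v/|z|^2=w/(Nf)\to0$, both in probability. By \eqref{linear}, the left-hand side of \eqref{regime4} equals $\sqrt w\,Z'(1+o_{\mathbb P}(1))$, which converges in law to $\NC(0,1)$. \qed

\subsection{The range of Regime (1)}\label{sharp}

Suppose that $g=1-|z|^2>0$ and that $\sqrt Ng\to\kappa<\infty$ along a subsequence. Since $1/z-\overline z=g/z=o(N^{-1/4})$, Regime (3) gives $N^{1/4}(G-\overline z)\law\NC(0,W_{-\kappa})$ along it. If \eqref{regime1} held, this limit would also be $\sqrt\kappa\,\Omega\sim\NC(0,\kappa/E)$. The characteristic function of $\NC(0,W)$ is $\omega\mapsto\E e^{-|\omega|^2W/4}$, which determines the law of $W$. So $W_{-\kappa}$ would be distributed as $\kappa/E$. But $\kappa/E$ vanishes if $\kappa=0$ and has density $\kappa t^{-2}e^{-\kappa/t}$ otherwise, and both cases contradict \eqref{edge}. Hence \eqref{regime1} requires $\sqrt Ng\to\infty$.

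\subsection{Lemma}

\begin{lemma}\label{det}
Let $\vb{X}$ be an $n\times n$ matrix of independent standard complex Gaussians, and let $\vb{D}=\diag(d_1,\dots,d_n)$ be deterministic. Then
\[
    \E|\det(\vb{D}-\vb{X})|^2=\int_0^\infty e^{-r}\prod_{j=1}^n\big(r+|d_j|^2\big)\,dr .
\]
\end{lemma}

\begin{proof}
By the Leibniz formula,
\[
    \det(\vb{D}-\vb{X})=\sum_{I,\sigma}\pm\prod_{j\notin I}d_j\prod_{i\in I}\vb{X}_{i\sigma(i)},
\]
where $I$ runs over the subsets of $\{1,\dots,n\}$ and $\sigma$ over the permutations of $I$. Different pairs $(I,\sigma)$ use different sets of entries, and the entries are independent, centered and of variance $1$. The products $\prod_{i\in I}\vb{X}_{i\sigma(i)}$ are therefore orthonormal, and
\[
    \E|\det(\vb{D}-\vb{X})|^2=\sum_I|I|!\prod_{j\notin I}|d_j|^2 .
\]
Inserting $|I|!=\int_0^\infty r^{|I|}e^{-r}dr$ and summing over $I$ gives the claim.
\end{proof}

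\begin{thebibliography}{99}

\bibitem{AW} M.~Aizenman and S.~Warzel, On the ubiquity of the Cauchy distribution in spectral problems, \emph{Probab. Theory Related Fields} 163 (2015).

\bibitem{AzW} J.-M.~Aza\"is and M.~Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}, Wiley, 2009.

\bibitem{BD} P.~Bourgade and G.~Dubach, The distribution of overlaps between eigenvectors of Ginibre matrices, \emph{Probab. Theory Related Fields} 177 (2020), arXiv:1801.01219.

\bibitem{BBP} P.~Bousseyroux, J.-P.~Bouchaud and M.~Potters, Distribution of the diagonal entries of the resolvent of a complex Ginibre matrix, arXiv:2411.19266 (2024).

\bibitem{FR} P.~J.~Forrester and E.~M.~Rains, Matrix averages relating to the Ginibre ensembles, \emph{J. Phys. A} 42 (2009), arXiv:0907.0287.

\bibitem{F18} Y.~V.~Fyodorov, On statistics of bi-orthogonal eigenvectors in real and complex Ginibre ensembles: combining partial Schur decomposition with supersymmetry, \emph{Comm. Math. Phys.} 363 (2018), arXiv:1710.04699. Equation numbers refer to the arXiv version.

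\bibitem{F25} Y.~V.~Fyodorov, Kac--Rice inspired approach to non-Hermitian random matrices, arXiv:2506.21058 (2025).

\bibitem{FGS} Y.~V.~Fyodorov, J.~Grela and E.~Strahov, On characteristic polynomials for a generalized chiral random matrix ensemble with a source, \emph{J. Phys. A} 51 (2018), arXiv:1711.07061.

\bibitem{FK} Y.~V.~Fyodorov and B.~A.~Khoruzhenko, On absolute moments of characteristic polynomials of a certain class of complex random matrices, \emph{Comm. Math. Phys.} 273 (2007), arXiv:math-ph/0602032.

\bibitem{GG} J.~Grela and T.~Guhr, Exact spectral densities of complex noise-plus-structure random matrices, \emph{Phys. Rev. E} 94 (2016).

\bibitem{Turan} P.~Tur\'an, On a problem in the theory of determinants, \emph{Acta Math. Sinica} 5 (1955).

\end{thebibliography}

\end{document}
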